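# The Optimal Trade-off between Pod Size and Polarization-Free Load in Large OCS-based GPU Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leaf–spine–OCS GPU cluster, routing polarization arises when cross-Pod demands cannot be assigned to spines without overloading a leaf-to-spine link. Han et al. showed that two links between every leaf and spine of a Pod avoid it at full load. With one link the Pod is twice as large, but they guarantee only half load. Shannon's edge-coloring theorem raises this to 2/3, which is the limit of that wiring.

We determine how far any change of intra-Pod wiring can improve these guarantees in their model, where the $h$-th spine of a Pod reaches only the $h$-th spines of other Pods. The best load is an explicit piecewise algebraic function of the Pod size. Our upper bound holds for all port counts and at least four Pods. A random wiring with a randomized polynomial-time routing algorithm matches it asymptotically, when the number of Pods grows and the port counts grow faster than the logarithm of the cluster size. In this regime, the switches and cables of the one-link design can guarantee load $0.802\ldots$, and no more. Pods one third larger than in that design can guarantee load $3/4$.

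## I. Introduction

Optical circuit switches (OCSes) can replace the electronic core of a GPU cluster. Leaves and spines form Pods, and optical circuits join spines of different Pods. A cross-Pod path must use the same spine index at both ends. Two leaves can therefore both have idle uplinks and still be unable to communicate.

Han et al. [1] study the resulting contention under the name **routing polarization**. They connect each leaf to each spine of its Pod by $\tau$ links, so spines with $S$ leaf-facing ports support $S/\tau$ leaves per Pod. For $\tau=2$ they route every admissible demand. For $\tau=1$ they route every demand that uses at most half the uplinks of each leaf. Shannon's theorem [3] improves one half to two thirds, and three mutually communicating leaves show that this is tight. The designer seems to face a choice between losing half of the Pod and losing a third of the load.

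That choice comes from wiring all leaves alike. A spine with one link to each of three leaves can serve only one path among them. It still serves one if a link is unplugged, and it serves two if a link is added. Moving a cable from one spine to another thus gains a path for these three leaves. The same move may lose a path for a pair of leaves. We find the optimal balance between these effects and show that, asymptotically, no other demand imposes a further loss.

Our contributions, all within the spine-index model of [1], are as follows.

- **A limit for all intra-Pod wirings.** Suppose there are $P\ge4$ Pods of $S/t$ leaves, where $0<t\le2$, and each leaf has $K$ uplinks. No wiring guarantees more than $\frac{P}{P-3}\rho(t)K+1$ paths per leaf, for an explicit function $\rho$.
- **A matching construction.** For fixed $t$ and $\varepsilon$, a random wiring guarantees $(\rho(t)-\varepsilon)K$ paths per leaf once the port counts exceed a sufficiently large multiple of the logarithm of the cluster size. In particular, $\rho(1)=0.802\ldots$ and $\rho(3/4)=3/4$.
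- **A routing algorithm for irregular wirings.** For such port counts and at most two links per leaf–spine pair, fractional capacity on pairs and short odd rings suffices to route every demand integrally, with a loss of $\varepsilon K$.

## II. Background and Motivation

### A. Architecture and Basic Concepts

There are $P\ge2$ Pods, each with $n$ leaves and $H$ spines. Put $N=Pn$. A leaf has $K$ uplinks. A spine has $S$ leaf-facing and $S$ OCS-facing ports. As in [1], the $h$-th spines of all Pods attach to the $h$-th OCS group. "Spine $h$" refers to this common index.

- A **wiring** specifies the number $\tau_{ah}\in\mathbb Z_{\ge0}$ of links from leaf $a$ to spine $h$ of its Pod. It must satisfy $\sum_h\tau_{ah}\le K$ for every leaf, and $\sum_{a\in i}\tau_{ah}\le S$ for every Pod $i$ and index $h$. The designer may choose $H$ and may wire different Pods differently.
- The **port budget** is $t=S/n$. A smaller budget means a larger Pod. The two designs of [1] have $t=2$ and $t=1$.
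- A **demand** is a symmetric nonnegative integer matrix $L$ indexed by leaves, with $L_{ab}=0$ within a Pod. We view it as a multigraph. Its **degree** is its largest row sum, and its **load** is its degree divided by $K$.

### B. The Model and the Main Theorem

A demand is **feasible** if there are nonnegative integers $L_{abh}$ such that

$$\sum_h L_{abh}=L_{ab},\tag{1}$$

$$\sum_b L_{abh}\le\tau_{ah},\qquad \sum_a L_{abh}\le\tau_{bh},\tag{2}$$

$$C_{ijh}=C_{jih},\quad\text{where }C_{ijh}=\sum_{a\in i}\sum_{b\in j}L_{abh}.\tag{3}$$

This is the model of [1] with $\tau_{ah}$ in place of $\tau$. Constraint (2) excludes polarization, and (3) is the Layer 2 compatibility constraint. The logical topology $C$ uses at most $S$ circuits at each spine. Mapping it onto individual OCSes is a separate problem, treated in [2].

Let $\Delta^*$ be the largest integer such that all demands of degree at most $\Delta^*$ are feasible on the given wiring. For $0<t\le2$, write $s=2-t$ and define

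$$
\rho(t)=
\begin{cases}
t, & 0<t\le 3/4,\\[4pt]
\dfrac{t^2+u_0^2}{2t}, & 3/4<t\le 5/4,\\[8pt]
1-\dfrac{2sv^2}{4s+8v-3}, & 5/4<t\le 3/2,\\[8pt]
1-\min\left\{\dfrac{s}{2+s+4s^2},\ \dfrac{2s}{4+6s-3s^2}\right\}, & 3/2<t\le2.
\end{cases}\tag{4}
$$

Here $u_0$ is the unique root in $[3/4,4/5]$ of

$$Q_t(u)=13u^3-(6+3t)u^2+3t^2u-3t^2(2-t),\tag{5}$$

and $v$ is the larger root of

$$2tv^2-8(t-1)v+4t-5=0.\tag{6}$$

Section III-C shows that these roots exist.

**Theorem II.1.** *Let $t=S/n\in(0,2]$.*

*(a) If $P\ge4$, every wiring, with any number of spines, satisfies*
$$\Delta^*\le \frac{P}{P-3}\,\rho(t)K+1.$$

*(b) For every $\varepsilon>0$ there is $c_0=c_0(t,\varepsilon)$ with the following property. If $\min(K,n)\ge c_0\ln(NK)$, then some wiring with all $\tau_{ah}\in\{0,1,2\}$ makes every demand of degree at most $(\rho(t)-\varepsilon)K$ feasible. It has $H=\lfloor K/t\rfloor$ if $t\le5/4$, and $H\le K$ otherwise. For fixed $t$ and $\varepsilon$, a solution of (1)–(3) is found in expected time polynomial in $N$ and $K$.*

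### C. Mathematical Preliminaries

Given integer capacities on the vertices of a multigraph, a **packing** is a nonnegative integer edge weighting whose sum at each vertex is at most the capacity. An **$h$-packing** uses the capacities $\tau_{ah}$. We need three standard results.

**Theorem II.2** (Petersen [4]). *A loopless multigraph of maximum degree at most $2M$ can be split, in polynomial time, into $M$ subgraphs of maximum degree at most two.*

**Theorem II.3** (bipartite integrality; see [12]). *On a bipartite multigraph, a rational edge weighting in $[0,1]$ that respects integer vertex capacities is the mean of a random $\{0,1\}$-valued packing. This packing can be sampled in polynomial time.*

**Theorem II.4** (McDiarmid [13]). *Let $Z$ depend on $k$ independent variables, each of which can change it by at most two. For $x>0$, each of $\Pr[Z\ge\mathbb EZ+x]$ and $\Pr[Z\le\mathbb EZ-x]$ is at most $e^{-x^2/(2k)}$.*

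## III. Toward an Optimal Intra-Pod Wiring

We first reduce routing to a condition on pairs and short odd rings. We then determine how much one spine index can contribute to that condition, which yields both parts of Theorem II.1.

### A. A Routing Algorithm for Irregular Wirings

An **odd ring** is a cycle on an odd number $\ell\ge3$ of distinct leaves. A set $B$ of spine indices has **capacity $w$ up to length $\lambda$** if both of the following hold.

1. Any two distinct leaves satisfy $\sum_{h\in B}\min(\tau_{ah},\tau_{bh})\ge w$.
2. For each odd ring of length at most $\lambda$, there are vectors $y^h$, each a convex combination of $h$-packings of the ring, with $\sum_{h\in B}y^h_e\ge w/2$ on every ring edge $e$.

**Theorem III.1.** *For every $\varepsilon\in(0,1)$ there are $\lambda$ and $c_1$ with the following property. Suppose that all $\tau_{ah}\le2$, that $K\ge c_1\ln N$, and that the set of all spine indices has capacity $w$ up to length $\lambda$. Then every demand of degree at most $w-\varepsilon K$ is feasible.*

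A packing may put weight two on a ring edge, which is useless if the demand has only one edge there. The next lemma avoids this difficulty. Call an edge **single** if no other edge is parallel to it.

**Lemma III.2.** *For every $\delta\in(0,1)$ there are $\lambda$ and $\Delta_0$ with the following property. Let $G$ be a loopless multigraph of maximum degree at most $\Delta$, where $\Delta\ge\Delta_0$. One can sample in polynomial time a subgraph $F$ of maximum degree at most two such that:*

*(i) every odd cycle of $F$ has length at most $\lambda$ and contains no single edge of $G$;*

*(ii) every edge lies in $F$ with probability at least $2(1-\delta)/\Delta$, apart from a fixed exceptional set of single edges, at most $\lambda\sqrt\Delta$ of which meet any vertex.*

*Proof.* Put $\gamma=\delta/4$, $\lambda=\lceil1/\gamma\rceil$ and $M=\lceil\gamma^{-3}\rceil$. Form $G_1$ by keeping each edge independently with probability $p=2M(1-\gamma)/\Delta$. Call a cycle *bad* if its length is between $3$ and $\lambda$ and it contains a single edge of $G$.

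Delete every edge that lies on a bad cycle of $G_1$ or meets a vertex of $G_1$-degree above $2M$. Split the rest into $M$ subgraphs by Theorem II.2, and choose one uniformly. From each of its cycles longer than $\lambda$, delete a uniformly random edge. The result $F$ satisfies (i).

Call a single edge $ab$ *exceptional* if, for some $3\le\ell\le\lambda$, more than $\Delta^{\ell-3/2}$ walks of length $\ell-1$ in $G$ join $a$ to $b$. Walks are counted as edge sequences. At most $\Delta^{\ell-1}$ walks of that length start at $a$, so at most $\lambda\sqrt\Delta$ exceptional edges meet $a$.

Fix a nonexceptional edge $e$ and condition on $e\in G_1$. By Chebyshev's inequality, the probability that one of its ends has degree above $2M$ is at most $2\cdot2M/(2\gamma M)^2\le\gamma$.

Now count the bad cycles of length $\ell$ through $e$ in $G$. If $e$ is single, there are at most $\Delta^{\ell-3/2}$. Otherwise, choose the position of a single edge $f$ on the cycle. The other $\ell-2$ edges form two walks from the ends of $e$, and these walks determine $f$. This gives at most $\ell\Delta^{\ell-2}$ cycles. In either case, the conditional probability that $e$ lies on a bad cycle of $G_1$ is at most

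$$\sum_{\ell=3}^{\lambda}\ell\Delta^{\ell-3/2}p^{\ell-1}\le\frac{\lambda^2(2M)^\lambda}{\sqrt\Delta}\le\gamma$$

for large $\Delta_0$. Hence $\Pr[e\in F]\ge p(1-2\gamma)(1-\gamma)/M\ge2(1-\delta)/\Delta$. ∎

*Proof of Theorem III.1.* We may assume $\varepsilon K\le w\le K$. Put

$$\delta=\varepsilon/6,\qquad r=\lceil\delta^{-2}\rceil,\qquad \omega=(w-\delta K)/r.$$

Then $\delta K/r\le\omega\le\delta^2K$. Take $\lambda$ from Lemma III.2, and fix the vectors $y^h$ for every odd ring of length at most $\lambda$. The algorithm assigns undirected demand edges to spine indices, so (3) holds automatically.

**Step 1: Form batches.** Put each spine index independently into one of $r$ uniformly chosen batches. Every sum in the definition of capacity has at most $K$ nonzero terms, each at most two. By Theorem II.4, all batches have capacity $\omega$ up to length $\lambda$, with the same vectors $y^h$, except with probability $O_\varepsilon(N^\lambda)e^{-\Omega_\varepsilon(K)}$.

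**Step 2: Reduce the degree.** Maintain a bound $\Delta$ on the degree of the unassigned demand $G$, starting from $\Delta=w-\varepsilon K$. While $\Delta\ge\delta K$, take an unused batch $B$. Each $h\in B$ independently does the following.

- Sample a subgraph $F_h$ of $G$ by Lemma III.2.
- On each odd cycle of $F_h$, draw an $h$-packing with mean $y^h$.
- On the remaining, bipartite part of $F_h$, draw a $\{0,1\}$-valued $h$-packing with mean $\frac12\min(\tau_{ah},\tau_{bh})$ on each edge $ab$. Theorem II.3 applies because all degrees are at most two.
- For each pair $ab$, claim a uniformly random set of its parallel edges in $G$, of size equal to the total weight drawn on that pair. There are enough edges by Lemma III.2(i).

Assign every claimed edge to one index that claimed it. This respects (2).

All $F_h$ have the same distribution. For any fixed outcome $F$, the mean weights that the indices in $B$ would give an edge of $F$ sum to at least $\omega/2$. Parallel edges are claimed symmetrically. Therefore each nonexceptional edge $e$ satisfies

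$$\sum_{h\in B}\Pr[h\text{ claims }e]\ge\pi:=(1-\delta)\omega/\Delta.$$

The indices act independently and $\pi\le\delta$, so $e$ is assigned with probability at least $1-e^{-\pi}\ge(1-2\delta)\omega/\Delta$. The expected remaining degree of a leaf is thus at most $\Delta-(1-2\delta)\omega+\lambda\sqrt K$.

This degree depends on the choices of at most $K$ indices, and each can change it by at most two. For large $K$, Theorem II.4 shows that all remaining degrees are at most $\Delta-(1-3\delta)\omega$, except with probability $Ne^{-\Omega_\varepsilon(K)}$. Take this as the new $\Delta$.

The bound $\Delta$ never becomes negative. The number $j$ of rounds therefore satisfies

$$j\omega\le\frac{w-6\delta K}{1-3\delta}\le w-3\delta K.$$

Hence $(r-j)\omega\ge2\delta K$. In particular, the batches do not run out.

**Step 3: Finish greedily.** The remaining demand has degree below $\delta K$. Assign its edges one at a time to indices in the unused batches. For an edge $ab$, these indices satisfy $\sum_h\min(\tau_{ah},\tau_{bh})\ge2\delta K$. Fewer than $2\delta K$ of their links at $a$ and $b$ are occupied. Some index therefore has a free link at both ends.

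For large $c_1$, the whole procedure succeeds with probability at least $1/2$. ∎

### B. Running Time

Fix $\varepsilon$. There are $O(N^\lambda)$ relevant rings, and each has at most $3^\lambda$ packings per index. A linear program of polynomial size finds the vectors $y^h$ together with their convex decompositions. Every other operation takes polynomial time. We check the output and restart on failure, so the expected time is polynomial in $N$, $K$ and $H$.

### C. What One Spine Index Can Contribute

For odd $\ell\ge3$, let $\nu(x)$ be the largest total weight of a packing of a ring with capacities $x=(x_1,\dots,x_\ell)$. With cyclic indices, put

$$d(x)=2\nu(x)-\sum_i\min(x_i,x_{i+1}).$$

Let $X$ be a finitely supported law on $\mathbb Z_{\ge0}$, with independent copies $X_1,X_2,\dots$. It describes the number of links from a random leaf to a given spine index. Define

$$m=\mathbb EX_1,\qquad A=\mathbb E\min(X_1,X_2),\qquad D_\ell=\mathbb E\,d(X_1,\dots,X_\ell).$$

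The index consumes $m$ uplinks per leaf. It contributes degree $A$ to a pair and degree $A+D_\ell/\ell$ to a ring of length $\ell$.

**Lemma III.3.** *For each $t\in(0,2]$ there is $\theta\in[0,1]$ such that every law with $m\le t$ satisfies*

$$\Phi:=A+\frac\theta3D_3-\rho(t)m\le0.$$

*Proof.* Write $\rho=\rho(t)$. If $t\le3/4$, take $\theta=0$. Then $A=\sum_{k\ge1}\Pr[X\ge k]^2\le m^2\le tm$, as required.

For larger $t$, we make two reductions and then choose $\theta$ in three cases. We use the elementary formula

$$\nu(x_1,x_2,x_3)=\min\left\{\left\lfloor\tfrac{x_1+x_2+x_3}{2}\right\rfloor,\ x_1+x_2\right\}\qquad(x_1\le x_2\le x_3).\tag{7}$$

**Reduction to at most two links.** Suppose that

$$\tfrac23\theta t^2\le\rho\qquad\text{and}\qquad\tfrac13(1+\theta)t\le\rho.\tag{8}$$

Let the largest value of $X$ be $k\ge3$, taken with probability $p\le t/3$. Lower this value to $k-1$. Then $m$ falls by $p$ and $A$ falls by $p^2$. Put $\mu=\mathbb E[X\mathbf 1_{X<k}]\le t-3p$.

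If exactly one capacity of a triangle equals $k$, then $\nu$ falls by at most one. By (7), it falls only if the other two capacities $x,x'<k$ satisfy $x+x'\ge k$ and $x+x'+k$ is even.

- For $k\ge4$, this requires $xx'\ge3$, so such a pair has probability at most $\mu^2/3$.
- For $k=3$, it requires $\{x,x'\}=\{1,2\}$, which has probability $2\Pr[X=1]\Pr[X=2]\le\mu^2/4$.

If two capacities equal $k$, then $\nu$ falls by one. If all three do, it falls by at most two. Thus $T=\frac23\mathbb E\nu=A+D_3/3$ falls by at most

$$\tfrac23\big(p\mu^2+3p^2(1-p)+2p^3\big)\le\tfrac23p\mu^2+2p^2.$$

Since $\Phi=(1-\theta)A+\theta T-\rho m$, the old value of $\Phi$ minus the new value is at most

$$p\left[(1+\theta)p+\tfrac23\theta(t-3p)^2-\rho\right].$$

The bracket is convex in $p$, and (8) makes it nonpositive at $p=0$ and $p=t/3$. So $\Phi$ does not decrease. By repetition, it suffices to consider laws on $\{0,1,2\}$.

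**Reduction to two cubics.** Such a law is determined by $m$ and $u=\Pr[X=1]$, where $0\le u\le m\le2-u$. We call it the law $(m,u)$. Its other probabilities are $p_0=(2-m-u)/2$ and $p_2=(m-u)/2$.

Up to order, the nonzero values of $d$ on triples are

$$d(1,1,1)=-1,\qquad d(0,1,1)=d(0,1,2)=d(1,1,2)=1,\qquad d(0,2,2)=2.$$

It follows that $A=(m^2+u^2)/2$ and

$$D_3=3u^2-4u^3+\tfrac34(2-m-u)(m^2-u^2)=-\tfrac14Q_m(u).\tag{9}$$

Differentiating, and using $m^3-u^3\le(m^2-u^2)(m+u/2)$, gives

$$
\begin{aligned}
m\,\partial_m\Phi-\Phi
&=\tfrac{1+\theta}{2}(m^2-u^2)+\tfrac{\theta}{12}\big[4u^3-3u(m^2-u^2)-6(m^3-u^3)\big]\\
&\ge\tfrac12(m^2-u^2)\big(1+\theta-\theta(m+u)\big)\ge0.
\end{aligned}
$$

Thus $\Phi/m$ is nondecreasing in $m>0$ for fixed $u$, and we may raise $m$ to $\min(t,2-u)$. Besides (8), it remains to verify

$$f(u):=\Phi(t,u)=\tfrac12(t^2+u^2)-\tfrac\theta{12}Q_t(u)-\rho t\le0\qquad(0\le u\le\min(t,s)),$$

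$$g(u):=\Phi(2-u,u)=2(1-\rho)-(2-\rho)u+(1+\theta)u^2-\tfrac43\theta u^3\le0\qquad(s\le u\le1).$$

We will use $f(s)=g(s)$ and $Q_t'(u)=36u^2-12u+3(t-u)^2$.

**Case 1: $3/4<t\le5/4$.** The polynomial $Q_t$ is increasing for $u>1/3$. Identity (9) gives $Q_t(3/4)\le0$ and $Q_t(\min(t,s))\ge0$. It also gives

$$Q_t(4/5)=\tfrac{64}{125}-3(\tfrac65-t)(t-\tfrac45)(t+\tfrac45)>0,$$

because $(\frac65-t)(t-\frac45)\le\frac1{25}$. So $u_0$ exists and $(t,u_0)$ is a valid law. For this law $\rho=A/m\le1$.

Take $\theta=12u_0/Q_t'(u_0)$. Then

$$\frac1\theta=3u_0-1+\frac{(t-u_0)^2}{4u_0}\in[5/4,\,3/2],$$

so $2/3\le\theta\le4/5$. Condition (8) follows from $\rho\ge17t/25$ and $\rho\ge u_0\ge3/4$.

By the choice of $\theta$, the cubic $f$ has a double root at $u_0$. Write $f=-\frac{13\theta}{12}(u-u_0)^2(u-u_1)$. Comparing linear coefficients gives $u_0^2+2u_0u_1=3t^2/13<u_0^2$. Hence $u_1<0$, and $f\le0$ for all $u\ge0$.

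For $u\ge s\ge3/4$, the bound $\theta\ge2/3$ gives

$$g'(u)=\rho-2+2u(1+\theta-2\theta u)\le\rho-2+\tfrac23u(5-4u)\le\rho-1\le0.$$

Therefore $g(u)\le g(s)=f(s)\le0$.

**A common step for Cases 2 and 3.** In both cases $s\le3/4$, and we will have $\theta\le5/9$. Then $f'$ is concave and

$$f'(3/4)\ge\tfrac34-\tfrac5{108}\cdot\tfrac{255}{16}>0.$$

On $[0,3/4]$, the sign of $f'$ can thus change only from negative to positive. The maximum of $f$ on $[0,s]$ is at an endpoint. Since $f(s)=g(s)$, we need only check (8), the inequality for $g$, and

$$f(0)/t=(1-\rho)-\tfrac s2\left(1-\tfrac{\theta t}2\right)\le0.\tag{10}$$

**Case 2: $5/4<t\le3/2$.** The left side of (6) is nonpositive at $4/5$ and nonnegative at $1$, so $4/5\le v\le1$. Take $\theta=3/(4s+8v-3)\le5/9$. Comparing coefficients and using (6) gives

$$g(u)=-\tfrac43\theta(u-s)(u-v)^2,$$

which is nonpositive for $u\ge s$. In particular $g(3/4)\le0$, which says that $\rho\ge17/20$. This implies (8).

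Since $1-\rho=\frac23\theta sv^2$, inequality (10) is equivalent to $11t/2\le9-4(1-v)^2$. This holds because $t\le3/2$ and $v\ge4/5$.

**Case 3: $3/2<t\le2$.** Put $\beta=1-\rho$ and $\theta=3\beta$. We have $\beta\le s/(2+s+4s^2)\le1/7$, and

$$g(u)=(1-u)\big[\beta(2+u+4u^2)-u\big].$$

The bracket is convex and is nonpositive at $s$ and at $1$. Thus $g\le0$ on $[s,1]$. Inequality (10) is equivalent to $\beta\le2s/(4+6s-3s^2)$, which holds by (4).

Finally, (8) reads $\beta(1+2t^2)\le1$ and $3\beta(1+t)\le1+s$. With $s/(2+s+4s^2)$ in place of $\beta$, these become

$$2(1-2s)^2+2s^2(2-s)\ge0,\qquad 2-6s+8s^2+4s^3\ge0.$$

Both hold on $[0,1/2]$. ∎

The laws that attain equality must also serve longer rings.

**Lemma III.4.** *Let $X$ be a law on $\{0,1,2\}$, and let $\ell\ge5$ be odd.*

*(i) If $\Pr[X=1]\le5/6$, then $D_\ell\ge0$.*

*(ii) If $X$ is supported on $\{1,2\}$ or on $\{0,2\}$, then $D_\ell\ge D_3$.*

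*Proof.* The all-ones vector has $d=-1$. We claim that every other $x\in\{0,1,2\}^\ell$ has $d(x)\ge0$. The edge weights $\frac12\min(x_i,x_{i+1})$ respect the capacities. Choose a vertex of capacity zero or two, and split it into two vertices of half that capacity. This opens the ring into a path on which the weights remain admissible. Theorem II.3 gives an integer packing of at least the same total weight, proving the claim.

Write $u=\Pr[X=1]$. If exactly one entry of $x$ differs from one, then $d(x)$ is odd and hence at least one. So $D_\ell\ge\ell u^{\ell-1}(1-u)-u^\ell$, which proves (i).

**Support $\{1,2\}$.** Suppose $x$ has a positive even number of ones. They cut the ring into an even number of arcs, whose interiors are runs of twos. The number of runs of odd length is odd, say $2j+1$. Color the arcs alternately red and blue so that at most $j$ of these runs are blue.

Put weight one on every red edge. Within the blue runs, pair consecutive twos by edges of weight two. All but at most $j$ vertices are saturated, so $2\nu\ge\sum_ix_i-2j$. Also, $\sum_i\min(x_i,x_{i+1})$ equals $\sum_ix_i$ minus the number of nonempty runs of twos. Hence $d(x)\ge1$, and

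$$D_\ell\ge\tfrac12\big(1+(1-2u)^\ell\big)-(1-u)^\ell-u^\ell.$$

For $\ell=3$, the right side equals $3u^2-4u^3=D_3$. Put $a=1-2u$ and $b=1-u$. Since $u^\ell\le u^3$, it suffices to show

$$\tfrac12a^3(1-a^{\ell-3})\le b^3(1-b^{\ell-3}).$$

This is clear if $a\le0$. Otherwise $a\le b=(1+a)/2$, and convexity gives $1-a^{\ell-3}\le2(1-b^{\ell-3})$.

**Support $\{0,2\}$.** Write $q=\Pr[X=2]$. The all-twos vector has $d=0$. For any other vector, $d$ is twice the number of maximal runs of twos of positive even length. The expected number of runs of length $j$ is $\ell(1-q)^2q^j$ for $1\le j\le\ell-2$, and $\ell(1-q)q^{\ell-1}$ for $j=\ell-1$. Summing gives

$$D_\ell=2(1-q)q^2\cdot\frac{\ell(1+q^{\ell-2})}{1+q}.$$

The last fraction equals $3$ for $\ell=3$. It is at least $15/4$ for $\ell=5$, and at least $7/2$ for $\ell\ge7$. ∎

### D. How to Wire a Pod

*Proof of Theorem II.1(a).* Let $a,b,c$ lie in three different Pods. The demand consisting of $\Delta^*$ edges $ab$ is feasible, so

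$$\Delta^*\le\sum_h\min(\tau_{ah},\tau_{bh}).$$

The triangle with $\lfloor\Delta^*/2\rfloor$ edges on each side is also feasible. Only one leaf in each Pod is active, so (3) forces the assignment to be symmetric. Each index then carries an $h$-packing of the triangle, and

$$\Delta^*-1\le\tfrac23\sum_h\nu(\tau_{ah},\tau_{bh},\tau_{ch}).$$

Choose $a,b,c$ independently and uniformly from all leaves. They lie in different Pods with probability at least $1-3/P$. Let $X^{(h)}$ be the law of $\tau_{ah}$, with mean $m_h$. The port limits give $m_h\le t$ and $\sum_hm_h\le K$.

Combine the two inequalities with weights $1-\theta$ and $\theta$, and take expectations. Their right sides are nonnegative for all triples, so Lemma III.3 yields

$$\left(1-\frac3P\right)(\Delta^*-1)\le\sum_h\left[A(X^{(h)})+\frac\theta3D_3(X^{(h)})\right]\le\rho(t)K.\qquad∎$$

*Proof of Theorem II.1(b).* We may assume $\varepsilon<1$. We first choose at most two laws, each of mean at most $t$, and weights $\alpha_j$ summing to one. With bars denoting weighted averages, they will satisfy

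$$\bar A=\rho(t)\bar m,\qquad \bar D_\ell\ge0\quad\text{for every odd }\ell\ge3.\tag{11}$$

For $t\le3/4$, use the single law $(t,t)$. For $3/4<t\le5/4$, use the single law $(t,u_0)$. In both cases (11) follows from (9) and Lemma III.4(i).

For larger $t$, use the following pairs of laws.

| Range | First law $(m,u)$ | Second law $(m,u)$ |
|---|---|---|
| $5/4<t\le3/2$ | $(t,s)$ | $(2-v,v)$ |
| $t>3/2$, first term of the minimum in (4) is smaller | $(t,s)$ | $(1,1)$ |
| $t>3/2$, otherwise | $(t,0)$ | $(1,1)$ |

Cases 2 and 3 of Lemma III.3 show that both laws have $\Phi=0$. By (9), the first has $D_3\ge0$ and the second has $D_3<0$. Choose the weights so that $\bar D_3=0$. Then $\bar A=\rho(t)\bar m$, and Lemma III.4(ii) gives the rest of (11).

Create $\lfloor\alpha_jK/\bar m\rfloor$ spine indices of type $j$. We have $\bar m=t$ for $t\le5/4$ and $\bar m\ge1$ otherwise, so $H$ is as stated.

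Take $\lambda$ from Theorem III.1 with error $\varepsilon/2$, and put $\xi=\varepsilon/(8\lambda)$. Draw all $\tau_{ah}$ independently, each from the law of the type of $h$. Then reset each entry to zero independently with probability $\xi$.

**Port limits.** The expected number of links is at most $(1-\xi)K$ at a leaf and at most $(1-\xi)S$ at a spine. By Theorem II.4, all limits hold except with probability $Ne^{-\Omega(K)}+PHe^{-\Omega(n)}$. Here and below, implied constants depend only on $t$ and $\varepsilon$.

**Pair capacity.** For distinct leaves $a,b$, equation (11) gives

$$\mathbb E\sum_h\min(\tau_{ah},\tau_{bh})\ge(1-2\xi)\rho(t)K-O(1).$$

**Ring capacity.** Fix an odd ring of length $\ell\le\lambda$. Let $y^h$ be the average of all its maximum-weight $h$-packings. By rotational symmetry, $\mathbb Ey^h_e$ is the same on every edge. With probability at least $1-\lambda\xi$, none of the ring's entries at index $h$ was reset. Hence

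$$\mathbb E\sum_hy^h_e\ge(1-\lambda\xi)\frac{K}{2\bar m}\left(\bar A+\frac{\bar D_\ell}{\ell}\right)-O(1)\ge(1-\lambda\xi)\frac{\rho(t)K}{2}-O(1).$$

Each pair or ring sum has $H=O(K)$ independent terms in $[0,2]$. By Theorem II.4, the wiring has capacity $(\rho(t)-\varepsilon/2)K$ up to length $\lambda$, except with probability $O(N^\lambda)e^{-\Omega(K)}$.

For large $c_0$, all these failure probabilities sum to less than $1/2$. Theorem III.1 then applies to every demand on this one wiring, and Section III-B gives the running time. ∎

**Remark: The hardware of the one-link design.** At $t=1$, the construction has $S$ leaves and $K$ spines per Pod, exactly as the $\tau=1$ design of [1] does. The root of $13u^3-9u^2+3u-3$ is $u_0=0.7773\ldots$. About 11.1% of the leaf–spine pairs receive no link, 11.1% receive two, and the rest receive one. The limiting load is $(1+u_0^2)/2=0.8021\ldots$.

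## IV. Numerical Comparison

The table evaluates (4); its entries are asymptotic worst-case loads. If all leaves are wired alike, a budget $1\le t<2$ permits at most one link per leaf–spine pair, so Shannon's limit applies. A budget $t<1$ permits no such wiring with any links.

| Budget $t$ | Leaves per Pod | Best load, all leaves wired alike | Best load over all wirings |
|---|---|---|---|
| $2$ | $S/2$ | $1$ | $1$ |
| $7/4$ | $4S/7$ | $2/3$ | $77/85\approx0.906$ |
| $3/2$ | $2S/3$ | $2/3$ | $6/7\approx0.857$ |
| $5/4$ | $4S/5$ | $2/3$ | $17/20=0.850$ |
| $1$ | $S$ | $2/3$ | $0.802\ldots$ |
| $3/4$ | $4S/3$ | $0$ | $3/4$ |

Near $t=2$, we have $\rho(t)=1-s/2+O(s^2)$. Enlarging the Pods of the two-link design by a small fraction therefore costs about the same fraction of the load, whatever the wiring. The one-link full mesh is far from optimal: the last row exceeds it in both Pod size and load, with the same number of spines per leaf.

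## V. Related Work

### A. Physical Topology Design

The closest work is [1], from which we take the model and the question of intra-Pod design. Its Theorem III.1 supplies the endpoint $\rho(2)=1$. Our last algorithmic step is the usual greedy argument, also used for its Theorem III.2. Cross Wiring [2] concerns the connections between switch ports and OCSes.

Random cabling has been proposed for packet-switched networks, including Jellyfish [14] and random folded Clos networks [15]. Here it serves to weaken the odd-cycle obstruction caused by common spine indices.

### B. Edge Coloring

For constant $\tau$, symmetric routing is defective edge coloring. Petersen [4] covers even $\tau$, and Shannon [3] covers $\tau=1$. Aboulker, Aubian and Huang [5] give the tight bound for every odd $\tau$. Hakimi and Kariv [11] allow capacities that vary with the vertex. Our capacities vary with both vertex and color, and are themselves optimized.

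A wiring with entries in $\{0,1\}$ defines a list edge-coloring problem. Guarantees based only on list sizes, such as those in [7] and [9], must allow identical lists on a triangle and so lose the factor $2/3$. Bonamy et al. [10] prove weighted local results for simple graphs, whereas our extremal demands have large multiplicities.

Removing batches of random matchings and finishing greedily is the semi-random method of Kahn [6], [7], made algorithmic by Iliopoulos and Sinclair [8]. Theorem III.1 follows this scheme with a different sampling distribution. The focus on pairs and odd rings is suggested by the classical half-integrality of the fractional matching polytope [12].

## VI. Discussion

**Small switches.** The constant $c_0$ is large, and the construction gives no guarantee for small port counts. For $K=S=n=16$ and $P=256$, the full mesh guarantees degree $11$, while Theorem II.1(a) excludes degree $14$ for every wiring. We do not determine the exact value.

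**Scope of the model.** The construction wires different Pods differently, and we do not determine the optimum when all Pods must be identical. The upper bound relies on constraints (1)–(3). It does not cover architectures that join different spine indices or relax the compatibility constraint.

## VII. Conclusion

We determined the asymptotically best polarization-free load for each fixed ratio of Pod size to spine port count in the model of [1], for many Pods and superlogarithmic port counts. Demands on two or three leaves give the upper bound, and random wirings with at most two links per leaf–spine pair attain it. With the hardware of the one-link design, the optimum is $0.802\ldots$, compared with $2/3$ for the full mesh.
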